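# The Exact Budget Perturbation Scheme for Constrained Fisher Markets Is Turing Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fisher markets with physical constraints, in which an agent takes at most one unit of each resource type, have been proposed for rationing public spaces. Their equilibria are the fixed points of a scheme that repeatedly solves an Eisenberg–Gale program and adds the constraint multipliers to the budgets. The scheme converges quickly in experiments, and its convergence and rate were left open. We show that in exact arithmetic it is Turing complete. There is a fixed market, with two goods per type, in which convergence is undecidable as a function of the common budget of four agents. When the scheme does converge, no computable function bounds the number of iterations. We also show that $k$ constraints, together with polynomially many unconstrained agents, can make the scheme follow any $k$-dimensional Brouwer map given by a circuit, at an exponentially small scale. With only two constraints and a tolerance written in binary, it is therefore PSPACE-hard to decide whether the scheme stops, even under damping with non-summable steps, and PPAD-complete to compute an approximate equilibrium. With one constrained agent, an approximate equilibrium can be computed in polynomial time. Throughout, every agent values some good outside her constraints.

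## 1 Introduction

A beach or a park that admits a limited number of visitors has to be rationed. One method is to hand out an artificial currency and put a price on each time slot. In a linear Fisher market, clearing prices come from a single convex program [3]. Visitors, however, have physical constraints: a person may want a morning slot or an afternoon slot, but not both.

Jalota, Qi, Pavone and Ye [1] added such constraints to the Fisher model. They showed that equilibrium prices are still the multipliers of a convex program, provided that each budget is raised by the multipliers of its owner's constraints. Since these are unknown in advance, they proposed to solve the program, update the budgets and repeat. In their experiments this scheme stopped within about forty iterations. They asked for a theory of its convergence and rate, and whether its fixed points can be found in polynomial time.

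Every step of the scheme is a well-behaved convex program. One might therefore hope for a convergence criterion, or for a damped variant that always works. We examine these hopes through the following question.

> *Which dynamics can the budget perturbation scheme produce, and how many physical constraints does it need to produce them?*

### 1.1 Our Contributions

We assume that every agent values some good outside her constraints. We prove one exact and one approximate simulation theorem, and draw the following conclusions.

- **Undecidability.** In exact arithmetic, and for any fixed rational step size, the scheme simulates every bounded orbit of a rational rectifier recurrence (Theorem 1). Its convergence is undecidable, and its rate has no computable bound, even for markets of one fixed size (Theorem 2). As in the experiments of [1], every type has two goods and all agents face the same constraints.
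- **Arbitrary Dynamics from Few Constraints.** Given a circuit for a map $f:[0,1]^k\to[0,1]^k$, we build a market with $k$ constraints in total in which the scheme approximates Euler's method for $\dot z=f(z)-z$ (Theorem 3).
- **Failure of Damping.** With two constraints, the scheme can fail to stop under every sequence of step sizes in $(0,1]$. Deciding whether it stops is PSPACE-hard for all non-summable step sizes, and this survives sufficiently small errors in the multipliers (Theorem 4).
- **A Sharp Complexity Threshold.** Approximating an equilibrium with $k$ constrained agents is polynomially equivalent to approximating a Brouwer fixed point in dimension $k$. It takes polynomial time for $k=1$ and is PPAD-complete for $k\ge2$ (Theorem 5).

In the last three results, tolerances are written in binary and the constructions use exponentially small numbers. This is the precision at which classical Fisher markets can be solved. We make no claim about inverse polynomial tolerances or random instances.

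### 1.2 Related Work

Searching for an equilibrium by adjusting welfare weights goes back to Negishi [4]. The sequel [2] to [1] proves convergence of a different, distributed algorithm under homogeneous constraints, and again supports the fixed point scheme by experiments. For price adjustment in exchange economies, Scarf [5] showed instability, and the Sonnenschein–Mantel–Debreu theorem [6] shows that excess demand is essentially arbitrary. Theorem 3 is an efficient, approximate analogue for budget perturbations.

Piecewise linear recurrences are known to simulate Turing machines [7,8], and so are certain learning dynamics in games [9]. PSPACE-hardness is known for path-following equilibrium algorithms [10] and for planar flows [11]. Our work lies in embedding such systems in this particular scheme, where only the market can be designed.

Equilibrium computation is PPAD-hard for separable piecewise linear utilities [12,13], including capped linear ones [14,15]. For Hylland–Zeckhauser markets, approximation is PPAD-hard [16], already with three utility values [17], and exact computation is FIXP-complete [18]. In these reductions the number of constraints or breakpoints grows with the instance, whereas Theorem 5 needs two. Approximation schemes are known when the total number of agents or goods is fixed [19]. Theorem 5 fixes neither.

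Three of our devices have known ancestors. Halving a range by repeated reflection appears in [20]. Obtaining negation in a monotone circuit near a linear function resembles Berkowitz's treatment of slice functions [21]. Evaluating formulas by order-preserving branching programs appears in [22].

Section 2 recalls the model and the scheme. Section 3 treats exact simulation, Section 4 treats markets with few constraints, and Section 5 concludes. Full proofs are in the Appendix.

## 2 The Market and the Fixed Point Scheme

This section recalls the framework of [1]. We define equilibria in Section 2.1 and the scheme in Section 2.2.

### 2.1 The Individual Optimization Problem

Agent $i$ has a budget $w_i>0$ and utilities $u_{ij}\ge0$, and good $j$ has capacity $s_j>0$. All data are rational. The *types* form a family $T$ of disjoint sets of goods, and agent $i$ is subject to the types in $T_i\subseteq T$. She is *constrained* if $T_i\ne\emptyset$. At prices $p\ge0$ she solves

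$$\textbf{IOP:}\qquad \max_{x_i\ge0}\ u_i(x_i)=\sum_j u_{ij}x_{ij}\quad\text{s.t.}\quad p\cdot x_i\le w_i,\qquad \sum_{j\in t}x_{ij}\le1\quad(t\in T_i).$$

We always assume that each agent has positive utility for some good outside her types, as in the existence conditions of [1,2].

**Definition 1.** A pair $(p,x)$ is an *equilibrium* if every $x_i$ solves **IOP** and $\sum_i x_{ij}\le s_j$ for every $j$, with equality when $p_j>0$. It is an *$\varepsilon$-equilibrium* if it is an equilibrium for some budgets $w'$ with $\|w'-w\|_\infty\le\varepsilon$.

### 2.2 The Budget Perturbed Problem

For $\lambda\ge0$, the budget perturbed social optimization problem is

$$\textbf{BP-SOP:}\qquad \max_{x\ge0}\ \sum_i(w_i+\lambda_i)\log u_i(x_i)\quad\text{s.t.}\quad \sum_i x_{ij}\le s_j,\qquad \sum_{j\in t}x_{ij}\le1\quad(t\in T_i).$$

Let $p_j\ge0$ and $r_{it}\ge0$ be its multipliers. Write $r_{ij}=r_{it}$ if $j\in t\in T_i$, and $r_{ij}=0$ otherwise. Put $R_i=\sum_t r_{it}$ and $\theta_i=(w_i+\lambda_i)/u_i(x_i)$. The KKT conditions for a feasible $x$ are

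$$\theta_iu_{ij}\le p_j+r_{ij},\quad\text{with equality if }x_{ij}>0,\tag{1}$$

together with the requirement that every constraint with a positive multiplier is tight.

In [1] the capacity constraints are equalities. In every market we construct, each good is valued by an agent whose constraint on it is absent or slack. By (1) all prices are then positive, so the two conventions agree.

The KKT conditions give $p\cdot x_i=w_i+\lambda_i-R_i$. They also give $\theta_iu_i(x')\le p\cdot x'+R_i$ for every bundle $x'$ satisfying the physical constraints. Hence $x_i$ solves **IOP** with budget $w_i+\lambda_i-R_i$, and $R=\lambda$ yields an equilibrium. Conversely, at an equilibrium the budget multiplier of **IOP** is positive by our assumption. Dividing by it gives the KKT conditions with $\lambda=R$. This is the correspondence found in [1].

Write $R(\lambda)$ for the vector obtained from any optimal multipliers. The *scheme* with step sizes $\alpha_\tau\in(0,1]$ is

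$$\lambda^{(0)}=0,\qquad \lambda^{(\tau+1)}=(1-\alpha_\tau)\lambda^{(\tau)}+\alpha_\tau R(\lambda^{(\tau)}).$$

Given a tolerance $\varepsilon$, it *stops* when the *residual* $\|R(\lambda^{(\tau)})-\lambda^{(\tau)}\|$ is at most $\varepsilon$. Unmarked norms are Euclidean. Algorithm 1 of [1] is the case $\alpha_\tau=1$.

## 3 Computational Power of the Exact Scheme

We first embed piecewise linear recurrences in the scheme without error (Section 3.1). We then deduce undecidability (Section 3.2).

### 3.1 The Scheme Simulates Rectifier Recurrences

Let $y_+$ denote the coordinatewise positive part of $y$. A *rectifier recurrence* is a sequence

$$y^{(\tau+1)}=Ay^{(\tau)}+A'y^{(\tau)}_+,\qquad A,A'\in\mathbb Q^{d\times d},\quad y^{(0)}\in\mathbb Q^d.$$

Coordinate $v$ is *constant* if its update rule is $y_v\leftarrow y_v$. We require coordinate 1 to be constant with value 1, which makes affine terms available.

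**Theorem 1.** *Let $\alpha\in(0,1]$ be rational, and let a rectifier recurrence satisfy $\|y^{(\tau)}\|_\infty\le Y$ for all $\tau$, with $Y$ rational. There are a rational $\eta>0$ and a market with $8d+4$ agents with the following properties.*

1. *All utilities are positive, every type has two goods, and $T_i=T$ for all $i$.*
2. *Along the scheme with step size $\alpha$, the multipliers are unique. At iteration $\tau$, for each $v\in[d]$, four agents have perturbed budget $b_\tau+\eta y_v^{(\tau)}$. All other agents have perturbed budget $b_\tau$, where $b_\tau=\frac{10}{9}-\frac19(1-\frac{9\alpha}{10})^\tau$.*
3. *Given $Y$, the value of a constant coordinate $v\neq1$ affects only the budgets of its four agents.*

*Proof (Sketch).* An agent who splits her unit between two goods fixes their price difference at a multiple of her $\theta_i$. Other agents fill their unit with the cheaper good, so their multipliers record its price while their consumption stays fixed. Pairing such types cancels the unwanted terms and makes $R$ an essentially arbitrary linear function of $\theta$. A good shared by two agents supplies the positive part. ∎

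The full proof is in Appendix A.1.

### 3.2 Convergence Is Undecidable

Two-counter machines are Turing complete. In particular, for some fixed machine it is undecidable whether it halts from counter values $(N,0)$ [23].

**Theorem 2.** *Fix a two-counter machine and a rational step size $\alpha\in(0,1]$. There are rationals $\eta,\varepsilon_0>0$ and markets $\mathcal M_N$, $N\ge0$, with property 1 of Theorem 1. The markets are identical except that four agents have budget $1+\eta2^{-N}$. In exact arithmetic:*

1. *if the machine halts from $(N,0)$, the iterates of the scheme on $\mathcal M_N$ converge to a fixed point;*
2. *otherwise, the residual exceeds $\varepsilon_0$ at every iteration.*

*Hence, for a suitable fixed machine, both convergence and stopping at tolerance $\varepsilon_0$ are undecidable. No computable function of $N$ bounds the stopping time on the convergent instances.*

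*Proof (Sketch).* A counter with value $n$ is stored as $2^{-n}$, which makes a machine step piecewise linear. A parity bit keeps flipping until the machine halts. Theorem 1 transfers this recurrence to a market. ∎

The full proof is in Appendix A.2.

## 4 Markets with Few Physical Constraints

Theorem 2 uses exact multipliers, a known step size and a large constant number of constraints. This section gives a simulation that needs none of these (Section 4.1). We apply it to damping (Section 4.2) and to the complexity of equilibrium (Section 4.3).

### 4.1 Each Constraint Adds One Dimension

A *linear circuit* uses rational constants, addition, multiplication by rational constants, $\max$ and $\min$. The problem *$k$-Brouwer* takes a linear circuit $f:[0,1]^k\to[0,1]^k$ and $\delta>0$ in binary, and asks for $z$ with $\|f(z)-z\|\le\delta$. We use two known facts.

**Fact 1** [24, Appendix E]. Suppose the maps in a family $[0,1]^k\to\mathbb R^k$ can be evaluated to any number of bits in polynomial time. Given an $L$-Lipschitz member, a linear circuit that approximates it uniformly within $\delta$ can be built in time polynomial in its description, $\log L$ and $\log(1/\delta)$.

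**Fact 2** [25,26,27]. For each $k\ge2$, $k$-Brouwer is PPAD-complete. For $k=1$, bisection solves it in polynomial time.

Unconstrained agents always have $\lambda_i=R_i=0$, so we omit their coordinates.

**Theorem 3.** *Given a linear circuit $f:[0,1]^k\to[0,1]^k$ and $\delta\in(0,1)$ in binary, one can construct in polynomial time a market and positive rationals $\eta$, $\varepsilon$ and $\sigma\le\delta$ with the following properties. Exactly $k$ agents are constrained, each by one type with two goods.*

1. *For every $z\in[0,1]^k$ and every choice of optimal multipliers,*
$$\Big\|\frac{R(2\eta z)}{2\eta}-z-\sigma\big(f(z)-z\big)\Big\|\le\sigma\delta.$$
2. *From any $\varepsilon$-equilibrium one can compute in polynomial time a point $z\in[0,1]^k$ with $\|f(z)-z\|\le\delta$.*

*Proof (Sketch).* Unconstrained agents can compute minima and maxima of prices, and repeated folding turns these into averages. All such operations are monotone. They can nevertheless compute a fixed average plus a tiny multiple of an arbitrary circuit.

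It remains to cancel the average. When $\lambda_i$ and $R_i$ rise together, one price in the type of agent $i$ rises and the other falls. We connect these goods by submarkets that behave like electrical resistors. The linear terms then cancel in the demand for the type, and the tiny term determines $R_i-\lambda_i$. ∎

The full proof is in Appendix A.3.

### 4.2 Damping Does Not Restore Convergence

**Theorem 4.** *From a quantified Boolean formula one can construct in polynomial time a market with two physical constraints in total and a tolerance $\varepsilon$ in binary. For all step sizes $\alpha_\tau\in(0,1]$ and all choices of optimal multipliers:*

1. *if the formula is false, the scheme never stops;*
2. *if the formula is true and $\sum_\tau\alpha_\tau=\infty$, the scheme stops.*

*In particular, deciding whether the scheme stops is PSPACE-hard. Both statements persist if each $R(\lambda^{(\tau)})$ has error at most $\varepsilon'$, for some $\varepsilon'>0$ of polynomial bit length.*

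*Proof (Sketch).* The formula is evaluated by an exponentially long sequence of order-preserving moves on a few states. We place the moves around an annulus and store the state in the radius. After a full turn, the state "true" reaches a region where the vector field vanishes, while "false" circles forever. Theorem 3 realizes this field. ∎

The full proof is in Appendix A.4.

### 4.3 Complexity of Computing an Equilibrium

**Theorem 5.** *For each $k\ge1$, computing an $\varepsilon$-equilibrium of a market with $k$ constrained agents, with $\varepsilon$ in binary, is polynomially equivalent to $k$-Brouwer. With one constrained agent it takes polynomial time, however many types she has. With two it is PPAD-complete, even if each has a single type of two goods.*

*Proof (Sketch).* One reduction is Theorem 3. For the other, we regularize the dual of **BP-SOP** to obtain a Lipschitz map of the $k$ perturbations. Linear programming rounds an approximate fixed point of this map to an $\varepsilon$-equilibrium. ∎

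The full proof is in Appendix A.5.

## 5 Conclusions and Future Work

The exact budget perturbation scheme has no computable convergence criterion and no computable rate, even on markets of fixed size. At high precision, two constraints already defeat damping and make equilibrium computation PPAD-complete.

These are worst-case results, and they do not contradict the experiments of [1]. They show that an explanation of those experiments must use more than the shape of the constraints. Proving fast convergence for large populations with random utilities is a natural next step. It would also be useful to know the least number of constraints for which exact convergence is undecidable.

## APPENDIX

### A.1 Proof of Theorem 1

We build a market with free parameters, solve **BP-SOP** in it, and then choose the parameters.

**The market.** The set of *roles* is $Q=\{0\}\cup\{v,\bar v:v\in[d]\}$. Put $\kappa=1/(50|Q|^2)$. The agents are the pairs $(q,c)$ with $q\in Q$ and $c\in\mathbb Z_4$. Agents of role $v$ have budget $1+\eta y_v^{(0)}$, and all others have budget 1.

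A *pattern* is a list of roles $(q_0,\dots,q_e)$, with $e\in\{2,3\}$, together with a number $a\ge0$. It creates one type $\{g,h\}$ of two new goods for each $c\in\mathbb Z_4$. The *members* of that type are the distinct agents $(q_s,c+s)$, $0\le s\le e$. With $\delta=\kappa/(a+2\kappa)\le\frac12$, their utilities and intended bundles are as follows.

| Position | Utility for $g$ | Utility for $h$ | Bundle of $(g,h)$ |
|---|---|---|---|
| $s=0$ | $a+\kappa$ | $\kappa/10$ | $(\delta,0)$ |
| $s=1$ | $a+2\kappa$ | $2\kappa$ | $(\delta,1-\delta)$ |
| $s\ge2$ | $\kappa/10$ | $2\kappa$ | $(0,1)$ |

The capacities of $g$ and $h$ are the totals of the intended bundles. Each agent of role $q_s$ fills position $s$ in exactly one of the four types.

For every $(l,m,q)\in Q^3$ we include the patterns $(l,m,l,q)$ and $(m,l,m)$, with a common parameter $a_{lmq}\ge0$. Each agent then fills $7|Q|^2$ positions, of which $5|Q|^2$ have $s\ge1$. Each intended bundle gives her utility at most $3\kappa$, so together they give her less than $\frac12$.

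Each agent also has a *private good* outside all types, for which her utility is 1. Its capacity, which exceeds $\frac12$, is chosen so that the private good and her intended bundles give her total utility 1. Agent $(v,c)$ also has utility 1 for the private good of $(\bar v,c)$. All remaining utilities are $\kappa/10$, and $T_i=T$ for everyone. Finally,

$$\eta=\frac{\kappa}{20Y(\kappa+\max a_{lmq})}.$$

**Solving BP-SOP.** Let $1\le b\le\frac{10}9$ and $\|y\|_\infty\le Y$. Suppose that role $v$ has perturbed budget $b+\eta y_v$ for each $v\in[d]$, and that the other roles have perturbed budget $b$.

Give each agent her intended bundles and her private good. Then move

$$\frac{\eta(y_v)_+}{2b+\eta(y_v)_+}\le\frac1{40}$$

units of the private good of $(\bar v,c)$ to $(v,c)$. The resulting $\theta$ depends only on the role:

$$\theta_0=b,\qquad \theta_{\bar v}=b+\tfrac\eta2(y_v)_+,\qquad \theta_v=b+\eta y_v-\tfrac\eta2(y_v)_+.\tag{2}$$

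Price each private good at its owner's $\theta$. In each type set

$$p_g=(a+\kappa)\theta_{q_0},\qquad p_h=p_g-a\theta_{q_1}.$$

Give the member in position $s\ge1$ the multiplier

$$2\kappa\theta_{q_s}-p_h=2\kappa\theta_{q_s}-\kappa\theta_{q_0}+a(\theta_{q_1}-\theta_{q_0}),\tag{3}$$

and give all other agents multiplier zero for this type.

Since $|\theta_q-b|\le\eta Y$, we have $|p_h-\kappa b|\le\kappa/10$, and (3) is within $\kappa/5$ of $\kappa b$. So (3) is positive and all prices exceed $\kappa/2$. As $\theta_q\le2$, condition (1) holds wherever the utility is $\kappa/10$. It holds for agent $(v,c)$ and the shared good because $\theta_v\le\theta_{\bar v}$, with equality when $y_v>0$. For all other pairs it is an equality by construction. All goods are sold, and members with $s\ge1$ have tight constraints. The KKT conditions therefore hold.

These multipliers are unique. Indeed, any optimal multipliers satisfy the KKT conditions together with this optimal allocation. Nonmembers and members in position 0 have slack constraints, and hence zero multipliers. The equalities in (1) then determine, in turn, the private prices, $p_g$, the multiplier in position 1, $p_h$, and the remaining multipliers.

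**Choosing the parameters.** Sum (3) over all types. In the two patterns of a triple $(l,m,q)$, the terms involving $a_{lmq}$ cancel for positions 1 and 2. Only position 3 of the first pattern remains. Thus

$$R_q=(K\theta)_q+\sum_{l,m}a_{lmq}(\theta_m-\theta_l),$$

where $K$ does not depend on the parameters and has row sums $5|Q|^2\kappa=\frac1{10}$.

We can obtain $R=M\theta$ for any rational matrix $M$ with row sums $\frac1{10}$. For $m\ne0$, take $a_{0mq}=(M_{qm}-K_{qm})_+$ and $a_{m0q}=(K_{qm}-M_{qm})_+$, and set the other parameters to zero.

By (2),

$$\eta y_v=\theta_v+\theta_{\bar v}-2\theta_0,\qquad \eta(y_v)_+=2(\theta_{\bar v}-\theta_0).$$

The coefficients of both forms sum to zero. We may therefore choose $M$, independently of $\eta$, so that $R_0=R_{\bar v}=b/10$ and

$$R_v=\frac b{10}+\eta\left[\frac{(Ay+A'y_+)_v-y_v}{\alpha}+y_v-y_v^{(0)}y_1\right].\tag{4}$$

For a constant coordinate the bracket vanishes along the orbit, and we omit it from $M$. This gives property 3.

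**The iteration.** The perturbed budgets $B=w+\lambda$ evolve by $B'=(1-\alpha)B+\alpha(w+R)$. Initially they have the form above, with $b=1$ and $y=y^{(0)}$. By (4) and $y_1=1$, one iteration replaces $(b,y)$ by

$$\big((1-\alpha)b+\alpha(1+b/10),\ \ Ay+A'y_+\big).$$

Property 2 follows by induction. ∎

### A.2 Proof of Theorem 2

Encode a configuration by a vector $z$. It contains an indicator bit for each control state, the number $2^{-n}$ for each counter with value $n$, and a parity bit. The parity bit flips at every step, except that halting configurations do not change.

Put $\iota=2^{-N}$. Precede the program by an idle step and by a step that copies $\iota$ into the first counter. The configurations are then $z_{n+1}=F(z_n,\iota)$, and neither $z_0$ nor $z_1$ depends on $\iota$.

The map $F$ can be computed by affine operations and positive parts:

- The zero test of an encoded counter $x$ is the bit $(2x-1)_+$.
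- The product of a bit $\beta$ and a number $x\in[0,2]$ is $(x-2+2\beta)_+$.
- Each new coordinate is a sum, over control states and test outcomes, of an indicator bit times a bit or one of $x/2$, $x$, $2x$, $\iota$.

Arrange this computation in layers $h_0=z,h_1,\dots,h_D=F(z,\iota)$, with $D\ge2$. Each layer is affine in the preceding layer and its positive part. Only $h_1$ reads $\iota$ directly. Let each of $h_0,\dots,h_{D-1}$ carry a copy of the parity bit of $z$.

Now take $y=(1,\iota,h_0,\dots,h_{D-1})$, where the first two coordinates are constant. Update all layers simultaneously from their predecessors, writing $h_D$ into $h_0$. Initialize the layers by evaluating $F(z_0,1)$. This is a rectifier recurrence whose data depend on $N$ only through $\iota$.

By induction, at time $\tau$ layer $s$ holds its value in an evaluation of $F$ at $z_{\lceil(\tau-s)/D\rceil}$. The initial use of 1 in place of $\iota$ is harmless because the first step is idle. In particular, the orbit has a bound $Y$ independent of $N$. Theorem 1 gives the markets $\mathcal M_N$.

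If the machine halts, $y^{(\tau)}$ eventually equals a fixed vector $y^*$, and the iterates converge. The calculation in Appendix A.1 at $(b,y)=(\frac{10}9,y^*)$ shows that the limit is a fixed point.

If the machine does not halt, then at every iteration the parity bit flips in some layer. Two entries of

$$R(\lambda^{(\tau)})-\lambda^{(\tau)}=\big(\lambda^{(\tau+1)}-\lambda^{(\tau)}\big)/\alpha$$

then differ by $\eta/\alpha$. The residual exceeds $\varepsilon_0=\eta/3$, and the iterates do not converge.

The iterates are computable rationals, so a computable bound on the stopping time would decide halting. ∎

### A.3 Proof of Theorem 3

We first construct a monotone circuit and two kinds of submarket. We then assemble the market and analyze it.

#### Monotone circuits

An *order circuit* has gates $\min(a,b)+\gamma$ and $\max(a,b)+\gamma$, with rational *shifts* $\gamma$. For $\ell>0$ put $\ell_e=2^{-e}\ell$. *Folding* is the recursion

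$$a_e=\max(a_{e-1},b_{e-1})-\ell_e/2,\qquad b_e=\min(a_{e-1},b_{e-1})+\ell_e/2.\tag{5}$$

It preserves $a_e+b_e$, and the difference $d_e=a_e-b_e$ satisfies $d_e=|d_{e-1}|-\ell_e$. Hence $|d_0|\le\ell$ implies $|d_e|\le\ell_e$ for all $e$.

Define $c(z)=(z_1+\dots+z_k)/(2k+2)$.

**Lemma 1.** *From a linear circuit $g:\mathbb R^k\to\mathbb R^k$ one can compute $\sigma_0>0$ in polynomial time with the following property. For rational $\sigma\in(0,\sigma_0]$ and $\zeta\in(0,1)$, one can build in polynomial time an order circuit $V$ with inputs $z_0,\dots,z_k$ such that*

$$|V_i(0,z)-c(z)-\sigma g_i(z)|\le\zeta\qquad(z\in[0,3]^k,\ i\in[k]).$$

*Proof.* First allow gates that take rational convex combinations. Say that a function $h$ is *represented at scale $\sigma$* if wires compute both $c+\sigma h$ and $c-\sigma h$ when $z_0=0$.

The function $c$ is a convex combination of the inputs, and so are $c\pm z_i/(2k+2)$. Thus the inputs are represented. Constants are represented by shifting $c$. Averaging with $c$ reduces a scale to any smaller one.

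Suppose $h$ and $h'$ are represented at scale $\sigma$.

- For $\gamma\ne0$, the wires of $h$ represent $\gamma h$ at scale $\sigma/|\gamma|$, after a swap if $\gamma<0$.
- Midpoints of corresponding wires represent $h+h'$ at scale $\sigma/2$.
- The maximum of the plus wires and the minimum of the minus wires represent $\max(h,h')$ at scale $\sigma$. Minima are symmetric.

So all $g_i$ are represented at a common scale $\sigma_0$, and at every smaller scale. Each scale is a product of at most one factor per gate and the initial factor, so it has polynomial bit length.

It remains to remove the convex combinations. All wire values are bounded by 3 plus the sum of the absolute shifts. Take $\ell$ larger than twice this bound plus 2. Then $e$ folding steps compute a midpoint within $\ell_e$. A two-term convex combination with weights rounded to $e$ bits is a chain of $e$ midpoints. All gates are 1-Lipschitz in the maximum norm, so errors only add, and a polynomial $e$ suffices. ∎

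#### Submarkets

We choose $\eta$ after all circuits have been fixed. The notation $O^*(\eta)$ denotes a quantity bounded by $C\eta$, where $C\le2^{\mathrm{poly}}$ can be computed before $\eta$ is chosen. An $\eta$ of polynomial bit length makes all such quantities as small as required. The *signal* of good $j$ is $\xi_j=(p_j-1)/\eta$.

Unlisted utilities are zero. At a KKT point, an unconstrained agent spends her whole budget on goods of maximum utility per unit of money. Every good she values has a positive price and is sold out.

A *market gate* with input goods $a,b$ and shift $\gamma$ has a new output good $o$.

- A min gate has one unconstrained agent, with utility $1+\eta\gamma$ for $o$ and utility 1 for $a$ and $b$.
- A max gate has two unconstrained agents. Both have utility $1+\eta\gamma$ for $o$. One has utility 1 for $a$, and the other has utility 1 for $b$.

The *target price* is $q=(1+\eta\gamma)\min(p_a,p_b)$ or $q=(1+\eta\gamma)\max(p_a,p_b)$, respectively. On bounded signals this is the corresponding order gate, up to $O^*(\eta)$.

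**Lemma 2.** *Suppose that at a KKT point $q\in[\frac12,2]$, each agent of the gate has budget above $2s_o$, and all other agents together spend less than $s_o/2$ on $o$. Then $p_o=q$.*

*Proof.* If $p_o<q$, an agent of the gate spends her whole budget on $o$, which exceeds $p_os_o$. If $p_o>q$, no agent of the gate buys $o$, and its revenue is less than $s_o/2<p_os_o$. ∎

A *resistor* of conductance $G$ and depth $E$ joins two terminal goods $a_0,b_0$. It implements $E$ steps of (5), with $\ell=8$, by market gates with output goods $a_e,b_e$. All capacities and budgets in stage $e$ equal $G\ell_e$. Two further agents have budget $G\ell_E/2$. One values only $a_E$, and the other values only $b_E$. No outside agent values an internal good.

**Lemma 3.** *Suppose the terminal signals at a KKT point lie in $[-4,4]$. For sufficiently small $\eta$, the agents of the resistor spend*

$$\tfrac G2\,(8-\xi_{a_0}+\xi_{b_0})$$

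*on $a_0$, up to an error of $G\ell_E$, and symmetrically for $b_0$. This remains true if their budgets change by a relative amount of at most $\eta$.*

*Proof.* Scale so that $G=1$, and fix the terminal prices.

At most one positive price vector clears the internal goods. Suppose $p$ and $p'$ both do, and $\max_j p'_j/p_j>1$. Let $J$ be the set of goods attaining this maximum, all of which are internal. An agent who buys from $J$ at $p'$ buys only from $J$ at $p$. So the revenue of $J$ at $p'$ is at most its revenue at $p$, a contradiction. Exchanging $p$ and $p'$ completes the argument.

Now set all internal prices to their targets. It suffices to show that these prices clear the internal goods, and to bound the spending in every clearing allocation. All prices are $1+O^*(\eta)$, and the signal differences $d_e=\xi_{a_e}-\xi_{b_e}$ satisfy $d_e=|d_{e-1}|-\ell_e+O^*(\eta)$. We suppress $O^*(\eta)$ terms below. They grow by at most a constant factor per stage.

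Let $P_e$ and $P'_e$ be the money spent on $a_e$ and $b_e$ by the next stage, or by the two final agents if $e=E$. We prove by downward induction that the stages after $e$ can clear their output goods with optimal bundles, and that whenever they do,

$$P_e+P'_e=\ell_e,\qquad P_e,P'_e\ge\frac{\ell_E}2,\qquad \Big|P_e-\frac{\ell_e-d_e}2\Big|\le\frac{\ell_E}2.\tag{6}$$

For $e=E$ this follows from $|d_E|\le\ell_E$.

Assume (6) for some $e\ge1$. To clear stage $e$, its max agents must together spend $\ell_e-P_e=P'_e$ on $a_e$, and its min agent must spend $P_e$ on $b_e$. Both amounts lie between 0 and $\ell_e$ with margin $\ell_E/2$. The min agent, and the max agent of a dearest input, are each indifferent between their output and an input. So clearing is possible, and the money left for the inputs is $3\ell_e-\ell_e=\ell_{e-1}$.

If $d_{e-1}\ne0$, the dearer input receives money only from its own max agent, who is the only max agent buying $a_e$. It therefore receives $\ell_e-P'_e=P_e$. Since $\ell_e-d_e=\ell_{e-1}-|d_{e-1}|$, we obtain (6) for $e-1$.

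If $d_{e-1}=0$, each input receives at least $P_e$ from its max agent. Here $d_e=-\ell_e$, so $P_e\ge\ell_e-\ell_E/2$. As the total is $2\ell_e$, (6) again follows.

Taking $e=0$ and making the suppressed terms small proves the lemma. ∎

#### The market

For $z\ge0$, let $\bar z$ be the coordinatewise minimum of $z$ and 1. Define

$$v(z)=f(\bar z)-z,\qquad S=3(k+1)I-2\cdot\mathbf 1\mathbf 1^{\top},\qquad g=-\frac{Sv}{2k+2}.$$

The least eigenvalue of $S$ is $k+3$, and $|g_i|\le8$ on $[0,3]^k$. Apply Lemma 1 with

$$\sigma=\min(\sigma_0,\delta,\tfrac1{10}),\qquad \zeta=\frac{\sigma\delta}{9(k+1)^2}.$$

Give all resistors a polynomial depth $E$ with $\ell_E\le\zeta$.

Let $\mu>0$ be a scale, fixed below, and put $s_L=8k\mu$ and $s_H=16(k+1)\mu$. There is a reference good $O$ of capacity 1, and an agent with budget 1 who values only $O$. For $i\in[k]$, agent $i$ has budget 2, is subject to the single type $\{L_i,H_i\}$, and values three goods.

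| Good | $X_i$ | $L_i$ | $H_i$ |
|---|---|---|---|
| Utility | 1 | 1 | 4 |
| Capacity | $\frac14$ | $\frac34+s_L$ | $\frac14+s_H$ |

Write $L_0=O$. Submarkets count $H_i$ in quarter units, and $\xi_{H_i}$ denotes the signal of $p_{H_i}/4$. We add the following unconstrained *auxiliary* agents.

- Market gates implement the circuit $V$, with input goods $O,X_1,\dots,X_k$ and output goods $V_1,\dots,V_k$.
- A resistor of conductance $2\mu$ joins $L_i$ and $L_l$ for all $0\le i<l\le k$.
- A resistor of conductance $16(k+1)\mu$ joins $H_i$ and $V_i$ for each $i$.
- For each $i$, a *guard* has budget $3(s_L+s_H)$, utility 1 for $O$ and utility $1-2\eta$ for $L_i$.

Size the gates of $V$ in reverse topological order. The capacity $s_o$ is $\mu$ plus three times the total budget of the agents outside the gate who value $o$. Each agent of the gate has budget $3s_o$. The total budget grows by at most a constant factor per gate.

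All auxiliary budgets and capacities are thus multiples of $\mu$, with factors of polynomial bit length that do not depend on $\eta$. After choosing $\eta$, choose $\mu$ so that their sum is at most $\eta^2$. Let $\varepsilon$ be $\eta$ times the smallest budget.

#### Prices at a KKT point

Consider any $\lambda\in\mathbb R^k_{\ge0}$, any budgets within $\varepsilon$ of those above, and any KKT point. All prices are positive, all goods are sold, and $p_O=1+O(\eta^2)$. Since $u_i(x_i)\le2+O(\eta^2)$, we have $\theta_i\ge1-O(\eta^2)$ for $i\in[k]$. We claim that

$$p_{L_i}\ge(1-2\eta)p_O.\tag{7}$$

If $R_i=0$, this follows from $p_{L_i}\ge\theta_i$. If $R_i>0$, agent $i$ holds a full unit of her type and leaves only $s_L+s_H$ for the others. If (7) failed, the guard alone would buy more than this.

Thus $p_{X_i},p_{L_i}\ge\frac12$, and auxiliary agents hold only $O(\eta^2)$ of these goods. Agent $i$ holds the rest, so (1) is tight for both. Then $p_{H_i}\ge4\theta_i-R_i=p_{L_i}+3\theta_i\ge1$, and the same argument applies to $H_i$. We obtain

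$$p_{X_i}=\theta_i,\quad p_{L_i}=\theta_i-R_i,\quad p_{H_i}=4\theta_i-R_i,\quad \theta_i=(1+\tfrac{\lambda_i}2)\big(1+O(\eta^2)\big).\tag{8}$$

Write $\lambda=2\eta z$ and $R=2\eta(z+\Delta)$. If $R=\lambda$, then (7) and (8) give $z_i\le2+O(\eta)\le2+\sigma$. For both parts of the theorem we may therefore assume $z\in[0,2+\sigma]^k$.

From $R\ge0$ and (7) we get $\Delta_i\ge-z_i$ and $z_i+2\Delta_i\le2+O(\eta)$. Up to $O(\eta)$, the signals are

$$\xi_O=0,\qquad \xi_{X_i}=z_i,\qquad \xi_{L_i}=-z_i-2\Delta_i,\qquad \xi_{H_i}=\tfrac12(z_i-\Delta_i).$$

Applying Lemma 2 in topological order gives $|\xi_{V_i}-c(z)-\sigma g_i(z)|\le\zeta+O^*(\eta)$. All terminal signals lie in $[-4,4]$, so Lemma 3 applies.

#### Cancellation

Let $\mu\varphi_i\ge0$ be the quantity of $L_i$ bought by its guard. Let $\mu\psi_i\ge0$ be the slack in the constraint of agent $i$. Since her type is sold out, the other agents buy $s_L+s_H+\mu\psi_i$ of it. Dividing the expenditures in Lemma 3 by prices gives, up to an error of $6(k+1)\zeta+O^*(\eta)$,

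$$\psi_i=\varphi_i+\sum_{l=0}^k(\xi_{L_l}-\xi_{L_i})+2(k+1)(\xi_{V_i}-\xi_{H_i}).$$

Substitute the signals. The sum contributes $(k+1)z_i-\sum_l z_l$. The last term contributes $2(k+1)(c(z)-z_i/2)$, which is its negative. The remaining terms are $(S\Delta)_i+2(k+1)\sigma g_i(z)$. With $D=\Delta-\sigma v(z)$, we conclude that

$$SD=\psi-\varphi+\mathrm{err},\qquad \|\mathrm{err}\|\le9(k+1)\sqrt k\,\zeta\le\sigma\delta.$$

If $\psi_i>0$, then $R_i=0$, so

$$D_i=-(1-\sigma)z_i-\sigma f_i(\bar z)\le0.$$

If $\varphi_i>0$, then (7) is tight, so

$$2D_i=2-(1-2\sigma)z_i-2\sigma f_i(\bar z)+O(\eta)\ge\sigma-O(\eta)>0.$$

Hence $D\cdot(\psi-\varphi)\le0$, and

$$\|D\|^2\le D^\top SD\le\sigma\delta\|D\|.$$

So $\|D\|\le\sigma\delta$, which is part 1.

An $\varepsilon$-equilibrium is a KKT point with $\Delta=0$, and therefore $\|v(z)\|\le\delta$. By (8), $z_i=(p_{X_i}-p_{L_i})/(2\eta)$ can be read from the prices. Finally, $\|f(\bar z)-\bar z\|\le\|f(\bar z)-z\|\le\delta$, which is part 2. ∎

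### A.4 Proof of Theorem 4

**A program for the formula.** Let the formula be in prenex form with $n\ge1$ variables. The *states* are $0,\dots,n+1$. An *instruction* $(a,b,c)$, with $c\in\{a,b\}$, sends every state in $[a,b]$ to $c$ and fixes the others.

For a formula $F$ with fewer than $h-l$ variables, we define a program $P(F,l,h)$. It sends every state in $[l,h]$ to $h$ if $F$ is true and to $l$ otherwise, and it fixes all other states. A formula without variables needs one instruction. Otherwise let $F_0,F_1$ be the restrictions of $F$ at its first variable.

- For a universal quantifier, run $P(F_0,l,h)$, then $P(F_1,l+1,h)$, then $(l,l+1,l)$.
- For an existential quantifier, run $P(F_0,l,h)$, then $P(F_1,l,h-1)$, then $(h-1,h,h)$.

Correctness follows by induction. Take $P(F,0,n+1)$, put the reset $(0,n+1,0)$ before it, and put the identity $(0,0,0)$ after it. This gives instructions $I_0,\dots,I_{N-1}$ with $N=2^{n+1}+1$. Each can be computed from its index in polynomial time.

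**The vector field.** The *cells* of instruction $I=(a,b,c)$ are the interval $[a-\frac14,b+\frac14]$, with target $c$, and the intervals $[j-\frac14,j+\frac14]$, with target $j$, for states $j\notin[a,b]$. Extend the lowest cell to $-\infty$ and the highest to $+\infty$. On each cell let $g_I(y)$ be the target minus $y$, and interpolate linearly between cells.

Use polar coordinates $(\phi,y)$ about the center of the unit square. The radius is $\frac18(1+\frac y{n+1})$. The angle is measured by $\phi\in\mathbb R/N\mathbb Z$, with the corner $z=0$ at $\phi=\frac12$. Put $\omega=1/(200n)$ and $\beta(\phi)=2\,\mathrm{dist}(\phi,\mathbb Z)$. Let $v_0$ be the field

$$\dot\phi=\omega,\qquad \dot y=\beta(\phi)\,g_{I_{\lfloor\phi\rfloor}}(y).$$

Let $v=\chi v_0$, where $\chi\in[0,1]$ is a cutoff, piecewise linear in $(\phi,y)$ with polynomially bounded slopes, such that:

- $\chi=0$ at radii up to $\frac1{20}$ and on $Z=\{N-\frac23\le\phi\le N-\frac13,\ y\ge n+\frac34\}$;
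- $\chi=1$ at radii of at least $\frac1{10}$ outside $\{N-1\le\phi\le N,\ y\ge n+\frac12\}$.

Let $f(z)$ be the projection of $z+v(z)$ onto the square. Since $\beta$ vanishes at sector boundaries, $f$ is $2^{O(n)}$-Lipschitz. It can be evaluated to any number of bits in polynomial time.

By Fact 1, approximate $f$ within $\delta$ by a linear circuit, clipped to the square. Apply Theorem 3 with $k=2$. Here $\delta=2^{-\mathrm{poly}(n)}$ is fixed below. Put $\delta_0=\omega/(10N)$, use the tolerance $\varepsilon=2\eta\sigma\delta_0$, and set $\varepsilon'=\eta\sigma\delta$.

While $z^{(\tau)}=\lambda^{(\tau)}/(2\eta)$ lies in the square,

$$z^{(\tau+1)}=z^{(\tau)}+\alpha_\tau\sigma\big(f(z^{(\tau)})-z^{(\tau)}+e_\tau\big),\qquad \|e_\tau\|\le3\delta.\tag{9}$$

The scheme stops exactly when the bracket has norm at most $\delta_0$.

**The iterates follow the program.** We maintain by induction that the iterate lies in the square and in a cell of its current sector, with $y\ge-\frac14$. We also maintain that $y\le n+\frac54$, except during the initial passage through $\phi\in[\frac12,\frac34]$, where $\beta\ge\frac12$ and $\chi=1$.

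At all such points $\|v_0\|\le1$, and $z+v(z)$ is at distance at least $\frac1{10}$ from the boundary of the square. So $f(z)=z+v(z)$, and by convexity (9) keeps the next iterate in the square.

Suppose the scheme does not stop at iteration $\tau$, and let $\delta\le\delta_0/6$. Then $\chi(z^{(\tau)})\ge\delta_0/2$. Put $h_\tau=\alpha_\tau\sigma\chi(z^{(\tau)})\le\delta$. By Taylor's theorem, the increments of $\phi$ and $y$ are

$$h_\tau(\omega+e')\qquad\text{and}\qquad h_\tau\big(\beta(\phi)g_I(y)+e''\big),$$

where $|e'|,|e''|\le2^{O(n)}\delta$. Choose $\delta$ so that this bound is at most $\omega/100$.

Then $\phi$ increases, and the steps $h_\tau$ within one sector sum to at most $2/\omega$. Within a cell with target $c$, each step multiplies $y-c$ by $1-h_\tau\beta(\phi)\in[0,1]$ and adds an error. These errors total at most $\frac1{50}$ over the sector. An iterate that enters a sector within $\frac18$ of a state therefore stays in that state's cell.

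On the third quarter of the sector, $\beta\ge\frac12$ and the steps sum to at least $1/(8\omega)$. Apart from the errors, the distance to $c$ shrinks there by a factor of at most $e^{-12n}$. So the iterate leaves the sector within $\frac18$ of $c$.

At the start, $y\le5(n+1)$, and the only cell of the reset is the whole line. The same estimate brings $y$ within $\frac18$ of 0 by the time $\phi=\frac34$. This completes the induction and shows that the iterates execute the instructions in order.

**The outcome.** If the formula is false, the state in the last sector is always 0. Hence $\chi=1$ throughout. The angular component of $v$ has norm at least $6\delta_0$, so the scheme never stops.

If the formula is true, suppose that $\sum\alpha_\tau=\infty$ and the scheme never stops. Then $\sum h_\tau=\infty$, so the iterates reach the last sector in state $n+1$ and enter $Z$. There the bracket in (9) has norm at most $3\delta\le\delta_0$, a contradiction. ∎

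### A.5 Proof of Theorem 5

Theorem 3 reduces $k$-Brouwer to the market problem. By Fact 2, it remains to give the reverse reduction. Below, $C$ denotes efficiently computable bounds of polynomial bit length that depend only on the market.

For each agent $i$, fix a good $j(i)$ that she values and that lies outside her types. Put $W=\sum_i w_i$ and

$$\Lambda=2+(W+1)\max_i\frac{\sum_j u_{ij}s_j}{u_{ij(i)}s_{j(i)}}.$$

Let $\lambda\in[0,\Lambda]^k$ and $B=w+\lambda$.

**A Lipschitz map.** Every KKT point satisfies

$$p\cdot s+\sum_i R_i=\sum_i B_i,\qquad \frac{w_i}{\sum_j u_{ij}s_j}\le\theta_i\le\frac{p_{j(i)}}{u_{ij(i)}}.$$

Its dual variables $y=(p,r,\theta)$ therefore lie in a polytope $\mathcal D$ that does not depend on $\lambda$. This polytope is defined by $0\le y\le C$, $\theta\ge1/C$ and the inequalities in (1). Define

$$\Phi_\lambda(y)=p\cdot s+\sum_i R_i-\sum_i B_i\log\theta_i.$$

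For feasible $x$ and $y\in\mathcal D$, the quantity $\Gamma=p\cdot s+\sum_iR_i-\sum_i\theta_iu_i(x_i)$ satisfies

$$\Gamma=\sum_jp_j\Big(s_j-\sum_ix_{ij}\Big)+\sum_{i,t}r_{it}\Big(1-\sum_{j\in t}x_{ij}\Big)+\sum_{i,j}x_{ij}(p_j+r_{ij}-\theta_iu_{ij}).\tag{10}$$

All factors on the right are nonnegative. With $H(a)=a-1-\log a\ge0$, we also have

$$\Phi_\lambda(y)-\sum_iB_i\log u_i(x_i)-\sum_iB_i(1-\log B_i)=\Gamma+\sum_iB_iH\Big(\frac{\theta_iu_i(x_i)}{B_i}\Big).\tag{11}$$

Both sides vanish at a KKT point. So (11) is the sum of the suboptimalities of $x$ in **BP-SOP** and of $y$ in the minimization of $\Phi_\lambda$.

For small $\zeta>0$, let $y(\lambda)$ minimize $\Phi_\lambda(y)+\zeta\|y\|^2$ over $\mathcal D$. Its suboptimality for $\Phi_\lambda$ is at most $C\zeta$. By strong convexity, $y(\lambda)$ is $(C/\zeta)$-Lipschitz in $\lambda$. The ellipsoid method computes it to any number of bits in polynomial time [28].

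Define $f_i(\lambda)=\min(R_i,\Lambda)$, with $R$ taken from $y(\lambda)$. After rescaling and applying Fact 1, one instance of $k$-Brouwer gives $\lambda$ with $\|f(\lambda)-\lambda\|\le\zeta$.

**The truncation is inactive.** Compute $y\in\mathcal D$ within $\zeta$ of $y(\lambda)$, and a feasible $\zeta$-optimal allocation $x$. By (11),

$$\Gamma\le C\zeta,\qquad |\theta_iu_i(x_i)-B_i|\le C\sqrt\zeta.$$

Since $\lambda_i\le R_i+C\zeta$, we get $p\cdot s\le W+C\sqrt\zeta\le W+1$. The inequality in (1) for the good $j(i)$ then gives $\theta_iu_i(x_i)\le\Lambda-2$.

The terms of agent $i$ in the last two sums of (10) add up to $R_i+p\cdot x_i-\theta_iu_i(x_i)$. Hence $R_i\le\Lambda-2+\Gamma\le\Lambda-1$. The truncation at $\Lambda$ is inactive, so $|R_i-\lambda_i|\le C\zeta$.

**Rounding.** In each product in (10), some factor is at most $\sqrt\Gamma$. Require that factor to be zero. Together with feasibility, this gives one linear system for $x$ and one for $y$. Their coefficients depend only on the market, and the current points violate them by at most $C\sqrt\zeta$.

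By Farkas' lemma, every point violates an infeasible rational system of this size by at least $1/C$. So both systems are feasible when $\zeta$ is small. By Hoffman's bound [29], they have solutions $\hat x,\hat y$ within $C\sqrt\zeta$ of $x,y$, and linear programming finds them.

For $(\hat x,\hat y)$ every term of (10) is zero, and $\hat\theta>0$. Goods with positive prices are therefore sold out. As in Section 2.2, each $\hat x_i$ solves **IOP** with budget

$$\hat p\cdot\hat x_i=\hat\theta_iu_i(\hat x_i)-\hat R_i,$$

which is within $C\sqrt\zeta$ of $w_i$. We may assume $\varepsilon\le1$. Taking $\zeta=(\varepsilon/C)^2$ with $C$ large enough yields an $\varepsilon$-equilibrium. ∎
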